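# Balanced Releases from a Water Reservoir System: A Short Proof under Proportional Evaporation and a Counterexample without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several reservoirs serve one demand, an operator must decide which of them to draw down. The main result of Caro, Glanzer and Rajaram states that, in their robust model with perfectly correlated inflows, an optimal total release should be split so as to balance the reservoirs. We give a short, self-contained proof when evaporation losses are proportional to the reservoirs' inflow shares, which includes the case of no evaporation. The original statement has no such restriction, but it is false without one. For every non-proportional pair of inflow shares and evaporation losses, we construct an instance of the model in which no balancing split is optimal. For arbitrary evaporation, with nonnegative net inflows, we bound the loss from balancing by the cost of raising evaporation to the nearest proportional level.

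**Key words:** Reservoir operation, balancing rules, stochastic dynamic programming, majorization

## 1. Introduction

Reservoirs on parallel streams often supply the same users. These users care only about the total release, but its division among the reservoirs determines how much of the next wet season can be captured. A poor division lets one reservoir overflow while another still has room.

Caro, Glanzer and Rajaram (henceforth CGR) study this decision in a model that minimizes robust shortage costs until all reservoirs are full again. Their main result, Proposition 7, says that it is optimal to draw first on the reservoirs that need the least inflow to refill, equalizing these needs as far as the minimum levels allow. Their argument uses two auxiliary lemmas, a comparison of value functions, a corollary, and a case analysis over sorted index sets. We know of no other proof.

Our proof rests on one observation about a balancing release. If the coming inflow is large, all the released water would have spilled anyway. If it is small, only reservoirs at their minimum levels spill, which no other split could prevent. To repeat this argument from year to year, we need two successive inflows to act like a single one. They do when evaporation is proportional to inflow shares. This is a hypothesis that CGR do not make, so **we do not prove their statement in its printed generality. We show that it is false in that generality**, and that proportionality is exactly the condition on inflow shares and evaporation under which it always holds.

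The rule itself has a long history. It is a form of the New York City and space rules for limiting spill, surveyed by Lund and Guzman (1999). Proving a greedy rule optimal by preserving an order on states is also classical; see Winston (1977) for queues and Weber and Nash (1982) for a general treatment. The closest analogue we know concerns the discharge of energy stores. There, Evans et al. (2018) and Zachary et al. (2020) summarize a state by a piecewise linear curve and show that an equalizing rule is optimal on every demand path. Our order is the one in CGR's Proposition 6, a weighted form of weak majorization (Marshall et al. 2011), and the use of value iteration is theirs too. We use none of these results in our proofs.

The paper makes three contributions:

1. **A Short Proof** (Sections 3.1 and 3.2): Under proportional evaporation, we prove CGR's Proposition 7 for all capacities, minimum levels, initial states and confidence parameters. We need neither convex costs nor an inflow density.
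2. **Necessity of the Hypothesis** (Section 3.3): For any non-proportional evaporation, we give a counterexample that satisfies all of CGR's assumptions and uses their baseline cost function.
3. **A Bound for Arbitrary Evaporation** (Sections 3.3 and 4): The same argument bounds the loss from balancing, and we apply the bound to CGR's California estimates.

Section 5 concludes. The proofs are collected in the Electronic Companion (EC).

## 2. Model Formulation

Inequalities and minima of vectors are componentwise, and $|y|:=\sum_i y_i$. A state of the $N$ reservoirs is a vector $S$ with $S^{\min}\le S\le C$. A release $x$ is *feasible* at $S$ if $0\le x\le S-S^{\min}$.

In a year with reference inflow $g$, reservoir $i$ receives $a_ig$ and loses $e_i\ge0$ to evaporation. Here $a_i>0$ is its inflow share, written $(1-\beta_i)\alpha_i$ by CGR. The post-decision state $Z=S-x$ then moves to

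$$F_g(Z):=\min\{Z+ga-e,\;C\}. \tag{1}$$

Reservoir $i$ fills exactly when $g\ge\delta_i(Z_i):=(C_i-Z_i+e_i)/a_i$.

Yearly inflows are independent copies of a random variable $\Gamma$. Throughout, net inflows are nonnegative:

$$\Gamma\ge\varepsilon:=\max_i e_i/a_i .$$

This follows from CGR's Assumption 1. That assumption asks for a continuous density supported on an interval whose lower end exceeds $\varepsilon$ and whose upper end exceeds $\max_i(C_i-S_i^{\min})/a_i$.

### 2.1. Objective function

A release $x$ costs $c(|x|)$, where $c$ is continuous and nonnegative. For a confidence parameter $\theta>0$ and a cost-to-go function $w\ge0$, put

$$Q_w(S,x):=c(|x|)+\theta\log\mathbb E\big[e^{w(F_\Gamma(S-x))/\theta}\big].$$

CGR's dynamic programming equation is

$$v(C)=0,\qquad v(S)=\min_{x\text{ feasible}}Q_v(S,x)\quad(S\ne C). \tag{2}$$

As in their paper, the value function $v$ is the limit of value iteration. Thus $v_0=0$, and $v_{k+1}$ is given by (2) with $v_k$ on the right. Section EC.1 checks that this limit is the least nonnegative solution of (2), with $+\infty$ allowed.

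A release is *optimal* at $S$ if it minimizes $Q_v(S,\cdot)$. An *optimal total* is the total of such a release.

### 2.2. Balanced releases

The following notions are CGR's.

**DEFINITION 1.** A set $I$ of reservoirs is *balanced* in state $Z$ if $\delta_i(Z_i)$ is the same for all $i\in I$. It is *weakly balanced* if $Z_i=S_i^{\min}$ for every $i\in I$ with $\delta_i(Z_i)<\max_{j\in I}\delta_j(Z_j)$.

**DEFINITION 2.** A feasible release $x^*$ at $S$ is a *balancing split* of $X$ if:

- (i) $|x^*|=X$.
- (ii) There is a set $I$, with $\delta_i(S_i)<\delta_j(S_j)$ for all $i\in I$ and $j\notin I$, such that $x^*$ vanishes outside $I$. Moreover, either $I$ is balanced in $S-x^*$, or it is weakly balanced there and no feasible release of total $X$ that vanishes outside $I$ balances it.
- (iii) No other feasible release satisfies (i) and (ii) with a set $I'\supsetneq I$.

CGR's Proposition 7 asserts that a balancing split of an optimal total is an optimal release.

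## 3. Model Analysis

### 3.1. Leveling releases

Definition 2 can be replaced by a formula. For $\lambda\in\mathbb R$, the *leveling release* $x(\lambda)$ at $S$ is

$$x_i(\lambda):=\min\big\{a_i(\lambda-\delta_i(S_i))^+,\;S_i-S_i^{\min}\big\}. \tag{3}$$

Each component is continuous and nondecreasing in $\lambda$, and runs from $0$ to $S_i-S_i^{\min}$. Hence every total in $[0,|S-S^{\min}|]$ belongs to exactly one leveling release.

**LEMMA 1.** *The only balancing split of a feasible total $X$ is the leveling release of total $X$.*

For example, take the system in CGR's Figure 2, with $C=(100,50,80)$, $S^{\min}=(10,15,20)$, $a=(0.5,0.3,0.2)$, $e=0$ and $S=(60,25,60)$. The levels $\lambda=115$ and $\lambda=900/7$ give their splits $(17.5,9.5,3)$ and $(170/7,10,40/7)$.

The next lemma is the observation from the Introduction. Like Lemma 1, it holds for any evaporation.

**LEMMA 2.** *Let $Z=S-x(\lambda)$.*

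- *(a) If $g\ge\lambda$, then $F_g(Z)=F_g(S)$.*
- *(b) If $g<\lambda$, then $|F_g(Z)|\ge|F_g(Z')|$ for every state $Z'$ with $|Z'|\le|Z|$.*

### 3.2. Managing a system with proportional evaporation

**Assumption P.** The ratio $e_i/a_i$ is the same for all reservoirs, that is, $e=\varepsilon a$.

This holds when evaporation is neglected and when the reservoirs are identical. Under Assumption P, we have $F_g(S)=\min\{S+(g-\varepsilon)a,C\}$. Therefore

$$F_\varepsilon(S)=S,\qquad F_g\circ F_\gamma=F_{g+\gamma-\varepsilon}\quad(g,\gamma\ge\varepsilon). \tag{4}$$

Write $S\succeq S'$ if $|F_g(S)|\ge|F_g(S')|$ for all $g\ge\varepsilon$. In words, $S$ holds at least as much water as $S'$ after any inflow. Leveling preserves this advantage, whatever is released from $S'$.

**LEMMA 3.** *Suppose Assumption P holds, $S\succeq S'$, and $x'$ is feasible at $S'$. Then there is a leveling release $x$ at $S$ with $|x|=|x'|$, and $F_\gamma(S-x)\succeq F_\gamma(S'-x')$ for every $\gamma\ge\varepsilon$.*

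Our main result follows by induction.

**PROPOSITION 1.** *Under Assumption P, at every state, a balancing split of an optimal total is an optimal release.*

Iterating Lemma 3 also gives a pathwise statement. Under Assumption P, any feasible sequence of releases can be replaced by leveling releases with the same totals, and the system becomes full no later.

### 3.3. Managing a system with non-proportional evaporation

Assumption P cannot be weakened to any other condition on $a$ and $e$.

**PROPOSITION 2.** *Let $a$ and $e$ violate Assumption P. Then there are capacities, positive minimum levels, an inflow density satisfying CGR's Assumption 1, a cost $c(X)=(D-X)^+$, and a balanced state $S$ with the following property. For all sufficiently large $\theta$, the value $v(S)$ is finite and no balancing split of any total is optimal at $S$.*

The smallest case of the construction has

$$a=(1,1),\quad e=(1,0),\quad C=(5,5),\quad S^{\min}=(2,1),\quad S=(3,2),\quad D=56.$$

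The inflow lies in $(2,5)$, with $\mathbb P[\Gamma\le2.005]=0.5$ and $\mathbb P[\Gamma<4]=0.505$. Both reservoirs have $\delta_i=3$, so balancing means releasing equal amounts. For $\theta=10^4$, the bounds in the proof show that every equal split costs at least $83.47$, whereas the release $(0,1)$ costs less than $83.4$. Refilling may take two years, and over two years the first reservoir needs more inflow than the second.

The example also locates the gap in CGR's argument. The proof of their Proposition 6 asserts that the comparison of stored water is inherited by successor states. Here $(2,2)$ and $(3,1)$ hold equal totals after any one inflow. Yet two inflows of $2.25$ fill the system from $(3,1)$ and not from $(2,2)$.

A guarantee does survive. Let $v^L$ be the limit of value iteration when only leveling releases are allowed. Let $\bar v$ be the value function of the system whose evaporation is raised from $e$ to $\varepsilon a$.

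**PROPOSITION 3.** *For arbitrary evaporation $e\ge0$, it holds that $v\le v^L\le\bar v$.*

Balancing, with suitably chosen totals, is thus no worse than operating optimally while losing a further $|\varepsilon a-e|$ units of water per year.

## 4. Case Study: Sacramento River Basin

CGR's estimates for Shasta, Trinity and Folsom give $a\approx(0.5562,0.1471,0.2382)$ and $e=(91{,}335,\ 38{,}583,\ 33{,}049)$ acre-feet. The ratios $e_i/a_i$ are about $164{,}000$, $262{,}000$ and $139{,}000$, so Assumption P fails.

Proposition 2 uses other capacities and inflows, and we do not decide whether balancing is exactly optimal for this basin. Under the standing assumption $\Gamma\ge\varepsilon$, Proposition 3 bounds the loss by the cost of about $84{,}000$ acre-feet of additional yearly evaporation. This volume is less than 2% of their baseline demand.

## 5. Conclusion

The optimality of balancing has a short explanation: a leveling release keeps the most water under every inflow, and with proportional evaporation this advantage persists. Without proportionality, the reservoir that is furthest from full depends on how many years refilling takes, and the rule can fail. Describing the optimal split in that case remains open.

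## References

Caro, F., M. Glanzer, K. Rajaram. Sustainable management of a water reservoir system facing climate uncertainty. Working paper with Electronic Companion, UCLA Anderson School of Management and University of Mannheim.

Evans, M. P., S. H. Tindemans, D. Angeli. 2018. A graphical measure of aggregate flexibility for energy-constrained distributed resources. arXiv:1805.09315.

Lund, J. R., J. Guzman. 1999. Derived operating rules for reservoirs in series or in parallel. *Journal of Water Resources Planning and Management* **125**(3) 143–153.

Marshall, A. W., I. Olkin, B. C. Arnold. 2011. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Weber, R. R., P. Nash. 1982. Dominant strategies in stochastic allocation and scheduling problems. M. A. H. Dempster, J. K. Lenstra, A. H. G. Rinnooy Kan, eds., *Deterministic and Stochastic Scheduling*. Reidel, 343–353.

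Winston, W. 1977. Optimality of the shortest line discipline. *Journal of Applied Probability* **14**(1) 181–189.

Zachary, S., S. Tindemans, M. Evans, J. Cruise, D. Angeli. 2020. Scheduling of energy storage. arXiv:2006.16979.

## EC.1. Supplemental material

We record the routine facts about $v$ stated in Section 2.1.

If $w\ge0$ is lower semicontinuous, then so is $Q_w$, by Fatou's lemma. The feasible pairs $(S,x)$ form a compact set, so $\min_xQ_w(S,x)$ is attained and is lower semicontinuous in $S$. Resetting its value at $C$ to zero preserves this property. Hence all $v_k$ are lower semicontinuous. They increase with $k$, so their limit $v$ is lower semicontinuous too, and optimal releases exist.

For $S\neq C$, the sets of feasible $x$ with $Q_{v_k}(S,x)\le v(S)$ are nonempty, compact and nested. By monotone convergence, a point common to all of them satisfies $Q_v(S,x)\le v(S)$. Conversely, $Q_v(S,\cdot)\ge v_{k+1}(S)$ for all $k$. Thus $v$ solves (2). By induction, every nonnegative solution dominates each $v_k$, and hence dominates $v$.

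## EC.2. Proofs

We use the identity $\delta_i(S_i-x_i)=\delta_i(S_i)+x_i/a_i$ throughout.

*Proof of Lemma 1.* The case $X=0$ is trivial, so let $X>0$. Suppose a feasible release of total $X$ vanishes outside $I$ and leaves $I$ balanced or weakly balanced. Then it is given on $I$ by (3), with $\lambda$ the largest resulting $\delta_i$ in $I$. Since (3) is monotone in $\lambda$, each $I$ admits at most one such release.

Take the least $\lambda$ with $|x(\lambda)|=X$, and let $J=\{i:\delta_i(S_i)<\lambda\}$. The release $x(\lambda)$ vanishes outside $J$. Each reservoir in $J$ ends either with $\delta_i=\lambda$, or at its minimum with $\delta_i<\lambda$. The first case occurs, since otherwise $\lambda$ could be lowered. Together with the uniqueness above, this shows that $x(\lambda)$ satisfies (i) and (ii) with the set $J$.

Let $x^*$ satisfy (i) and (ii) with a set $I$. Both $I$ and $J$ are initial segments in the ordering by $\delta_i(S_i)$, so they are nested. If $J\subseteq I$, then $x^*$ and $x(\lambda)$ vanish outside $I$, have the form (3) on $I$, and have the same total. They are therefore equal, which also shows that $x(\lambda)$ satisfies (iii). If $I\subsetneq J$, then (iii) for $x^*$ forces $x^*=x(\lambda)$. □

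*Proof of Lemma 2.* (a) If $x_i(\lambda)>0$, then $\delta_i(Z_i)\le\lambda\le g$. So reservoir $i$ fills from $Z_i$, and hence also from $S_i$. For all other reservoirs, $Z_i=S_i$.

(b) Reservoir $i$ spills $a_i(g-\delta_i(Z_i))^+$. If this is positive, then $\delta_i(Z_i)<\lambda$, and (3) gives $Z_i=S_i^{\min}\le Z_i'$. So no reservoir spills more from $Z$ than from $Z'$. Since $|Z|\ge|Z'|$ and the net inflows agree, $|F_g(Z)|\ge|F_g(Z')|$. □

*Proof of Lemma 3.* Taking $g=\varepsilon$ gives $|S|\ge|S'|$. Hence $|x'|\le|S-S^{\min}|$, so a leveling release $x=x(\lambda)$ with $|x|=|x'|$ exists, and $|S-x|\ge|S'-x'|$.

Let $g\ge\varepsilon$. If $g<\lambda$, Lemma 2(b) gives $|F_g(S-x)|\ge|F_g(S'-x')|$. If $g\ge\lambda$, Lemma 2(a) gives

$$|F_g(S-x)|=|F_g(S)|\ge|F_g(S')|\ge|F_g(S'-x')|.$$

Thus $S-x\succeq S'-x'$. By (4), applying $F_\gamma$ to both sides preserves this relation. □

*Proof of Proposition 1.* Call $w$ *monotone* if $S\succeq S'$ implies $w(S)\le w(S')$. For monotone $w$ and $S,S',x,x'$ as in Lemma 3, that lemma gives

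$$Q_w(S,x)\le Q_w(S',x'). \tag{EC.1}$$

The function $v_0=0$ is monotone. Suppose $v_k$ is monotone, and let $S\succeq S'$. If $S=C$, then $v_{k+1}(S)=0\le v_{k+1}(S')$. Otherwise $|S'|\le|S|<|C|$, so $S'\ne C$, and minimizing (EC.1) over $x'$ with $w=v_k$ gives $v_{k+1}(S)\le v_{k+1}(S')$. Hence every $v_k$ is monotone, and so is $v$.

Now apply (EC.1) with $w=v$, $S'=S$, and $x'$ an optimal release with the given total. The leveling release of that total is then optimal. By Lemma 1, it is the balancing split. □

*Proof of Proposition 2.* Since Assumption P fails, $\varepsilon>0$. Replacing $(a,\Gamma)$ by $(\varepsilon a,\Gamma/\varepsilon)$ changes neither the dynamics nor the balancing splits, so we may assume $\varepsilon=1$. Then $e\le a$, and $e_k=a_k$ for some $k$. Put $A=|a|$ and $E=|a-e|$, so that $0<E<A$. Choose

$$C=5a,\quad S^{\min}=a+e,\quad S=2a+e,\quad D=28A,\quad 0<\eta<\frac{E}{62A}.$$

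Let $\Gamma$ have a continuous density with support $(2,5)$, such that

$$\mathbb P[\Gamma\le2+\eta]=\tfrac12,\qquad q:=\mathbb P[\Gamma<4]=\tfrac12+\eta.$$

CGR's Assumption 1 holds, because $2>\varepsilon$ and $(C_i-S_i^{\min})/a_i\le4<5$. No feasible release at any state exceeds $4A$ in total. Hence $c(|x|)=D-|x|\ge24A$, and $v\ge24A$ away from $C$.

All $\delta_i(S_i)$ equal $3$, and $S-S^{\min}=a$. By Lemma 1, the balancing splits at $S$ are the vectors $ta$ with $0\le t\le1$.

*An unbalanced release.* Release $x^\circ=a-e$, which is feasible. The next state is $\min\{(1+\Gamma)a+e,5a\}$. It equals $C$ if $\Gamma\ge4$, and it is always at least $3a+e$. From any such state, releasing nothing fills the system within one year, so its value is at most $D$. Therefore

$$Q_v(S,x^\circ)\le D-E+\theta\log\big(1-q+qe^{D/\theta}\big)\;\xrightarrow[\theta\to\infty]{}\;42A-E+28\eta A. \tag{EC.2}$$

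*The balancing splits.* By Jensen's inequality, $Q_v$ is at least the immediate cost plus the expected value of the next state. Call an inflow *dry* if it is at most $2+\eta$. After the release $ta$ and a dry inflow $\gamma$, the state is $S_1=(2-t+\gamma)a\ne C$. For a feasible release $x'$ at $S_1$, there are two cases.

- No dry inflow fills the system from $S_1-x'$. Then $Q_v(S_1,x')\ge24A+\frac12\cdot24A=36A$.
- Some dry inflow fills it. Then (1) gives $0\le x'\le(1+2\eta-t)a-e$. Coordinate $k$ yields $t\le2\eta$, and summing yields $|x'|\le E+2\eta A$. Hence $Q_v(S_1,x')\ge28A-E-2\eta A$.

If $t>2\eta$, only the first case is possible, so $Q_v(S,ta)\ge24A+\frac12\cdot36A=42A$. If $t\le2\eta$, then

$$Q_v(S,ta)\ge(28A-2\eta A)+\tfrac12(28A-E-2\eta A)=42A-\tfrac E2-3\eta A. \tag{EC.3}$$

The bound (EC.3) thus holds for every $t$ and every $\theta$. It exceeds the limit in (EC.2) by $E/2-31\eta A>0$. For large $\theta$, the release $x^\circ$ therefore has finite cost and is strictly better than every balancing split. □

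*Proof of Proposition 3.* Let $v^L_k$ and $\bar v_k$ be the value iterates. The argument of EC.1 applies to $v_k^L$, with $\lambda\in[0,\max_i\delta_i(S_i^{\min})]$ as the decision variable. Restricting the releases cannot lower a minimum, so $v\le v^L$.

Let $\bar F_g$ and $\succeq$ refer to the system with evaporation $\varepsilon a$, so that $F_g\ge\bar F_g$. Suppose $S\succeq S'$ and $x'$ is feasible at $S'$. Since $|S|\ge|S'|$, the original system has a leveling release $x$ at $S$ with $|x|=|x'|$. For $g\ge\varepsilon$, Lemma 2 gives

$$|F_g(S-x)|\ge\min\{|F_g(S)|,\,|F_g(S'-x')|\}\ge|\bar F_g(S'-x')|.$$

For $g,\gamma\ge\varepsilon$, we have $\bar F_g\circ F_\gamma=F_{g+\gamma-\varepsilon}$ and $\bar F_g\circ\bar F_\gamma=\bar F_{g+\gamma-\varepsilon}$. Hence $F_\gamma(S-x)\succeq\bar F_\gamma(S'-x')$.

The induction in the proof of Proposition 1 now shows that $S\succeq S'$ implies $v_k^L(S)\le\bar v_k(S')$ for all $k$. Taking $S'=S$ and letting $k\to\infty$ gives $v^L\le\bar v$. □
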